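# Probably Approximately Optimal Join Ordering on Trees Has a Sharp Threshold at the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In probably approximately optimal query optimization, an optimizer samples $m$ predicates of unknown selectivity and must return, with probability $\delta$, a plan within factor $\alpha$ of the optimum. The known sample bound is at least cubic in $m$ for every fixed $\alpha$. We ask whether some loss in plan quality buys a smaller exponent.

We answer this question for tree queries of maximum degree $d\ge3$. We assume independent predicates, bushy plans without cross products, and a cost that sums the sizes of all base tables and join results. For fixed $d$, $\alpha$ and $\delta\ge3/4$, and selectivities bounded away from zero, the worst-case number of samples is $\Theta(m^3)$ if $1<\alpha<d$ and $\Theta(m^2)$ if $\alpha>d$. The quadratic bound comes from a new algorithm that samples in a single stage and never calls a standard optimizer. The lower bounds hold for all adaptive algorithms. If the join graph may contain one triangle, or if plans must be left-deep, the complexity is cubic for every fixed $\alpha>1$.

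## 1. Introduction

The selectivity of a user-defined or crowd-evaluated predicate can often be learned only by trying the predicate on samples. Trummer and Koch [16] formalized the resulting problem as probably approximately optimal query optimization (PAO). The user picks a factor $\alpha$ and a confidence $\delta$, and the optimizer samples until it can deliver a plan that meets them. For $m$ predicates of selectivity $a$ and fixed $\delta$, their analysis gives a bound of order $m^3\ln m/(a^2\ln^2\alpha)$. According to this bound, a user who accepts a worse plan saves only a constant factor. Is there a value of $\alpha$ at which sampling becomes fundamentally cheaper?

There is a reason to doubt it. Suppose that each predicate is sampled until it has been satisfied $k$ times. Each log-selectivity then has an error of about $1/\sqrt k$. For one fixed intermediate result these errors partly cancel, leaving about $\sqrt{m/k}$. An optimizer, however, may choose among exponentially many intermediate results, even in a tree of degree three. It can pick one that collects the underestimated predicates, whose error is about $m/\sqrt k$. Making the first error constant takes about $m^2$ samples in total, while making the second constant takes about $m^3$.

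We show that on trees the ability to make such fine choices is worth exactly a factor $d$, the maximum degree of the join graph. An optimizer that concedes any larger factor needs only quadratically many samples. An optimizer that concedes any smaller factor needs cubically many.

Our algorithm scans the join graph from the leaves upward. It joins tables in a fixed order and postpones a group of joins only when the group, taken as a whole, clearly enlarges the result. We arrange the estimates so that each group is an interval of a sequence that was fixed independently of the numbers used to judge it. Errors therefore cancel as they do for a fixed intermediate result. A separate search over the last few joins of the plan brings the factor down to the threshold.

In the model of Section 3, our contributions are the following.

- We give a PAO algorithm for tree queries and every $\alpha>d$. If all unknown selectivities are at least $a$ and $\ln(\alpha/d)\le\sqrt m$, its expected number of samples is
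$$O\!\left(\frac{m^2\,\ln(1/(1-\delta))}{a\,\ln^2(\alpha/d)}\right).$$
- For fixed $d\ge3$, $\alpha$ and $\delta$, we prove that the worst-case sample complexity is $\Theta(m^3/a)$ for $1<\alpha<d$ and $\Theta(m^2/a)$ for $\alpha>d$.
- We prove that the threshold disappears with one triangle or with left-deep plans. We also show that the plan that is optimal for the sample means can be exponentially worse than ours.

Section 2 reviews related work and Section 3 fixes the model. Section 4 describes the algorithm, and Section 5 analyzes it and proves the threshold. Section 6 treats the other settings.

## 2. Related Work

The closest work is that of Trummer and Koch [16]. Their algorithm returns the plan that is optimal for the sample means, once a cube of selectivities in which that plan is near-optimal has sufficient confidence. It applies to all monotone cost models, whereas we fix one. They give no lower bounds, and their analysis does not use the join graph. Earlier, Greiner and Orponen [4] bounded the number of samples needed to order probabilistic tests with small additive loss.

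Ioannidis and Christodoulakis [7] showed that estimation errors can grow exponentially in the number of joins. Moerkotte et al. [12] bound the loss in plan quality by the largest multiplicative error over all intermediate results. Mandarapu and Kunkunuru [11] study when that error predicts the loss. The latter two works concern the plan of least estimated cost. Our algorithm succeeds with sample sizes at which the largest error can be exponential in $\sqrt m$.

PAO is a pure exploration problem. For linear rewards, Maiti et al. [10] characterize the sample complexity of non-adaptive designs by a Gaussian width, which measures the error after selection described above. Their accuracy parameter rescales the bound but does not change its dependence on the dimension. In our problem it does.

Performing shrinking joins before growing ones is an established idea. It underlies rank-based ordering of tree queries [6, 9] and the operators of Birler et al. [2]. Yannakakis [17] bounds the intermediate results of acyclic queries without any estimates, but uses semijoins, which are outside our plan space. What we add is a way to make such decisions from noisy estimates, with a guarantee relative to the best plan.

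We borrow several tools. Huber's estimator [5] has an error distribution that does not depend on the selectivity. Data thinning [13] splits one such estimate into independent ones. Using fresh data for adaptively chosen questions is the baseline technique of adaptive data analysis [3]. Lemma 2 averages over layers in the manner of Baker [1]. Lemma 6 bounds selection bias by information, an idea used by Russo and Zou [14].

## 3. Model and Assumptions

A query has a connected join graph on a set $V$ of $n\ge2$ tables. Table $v$ has a known cardinality $c_v>0$. Each predicate $r$ belongs to one table (a *filter*) or to one edge, and has a selectivity $s_r\in(0,1]$. At most $m$ selectivities are unknown. Predicates are independent, so a connected set $S$ of tables has size
$$\mathrm{sz}(S)=\prod_{v\in S}c_v\prod_{r\text{ inside }S}s_r .$$

A plan is a binary tree whose leaves are the tables. We identify a node with the set of tables below it and require this set to be connected. Inner nodes are *joins*. The cost of a plan is $\mathrm{IN}=\sum_v c_v$ plus the sizes of all its joins. This is the usual sum of result sizes together with the cost of reading the input. We write $\mathrm{OPT}$ for the least cost. A plan is $\alpha$-optimal if it costs at most $\alpha\cdot\mathrm{OPT}$.

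As in the experiments of [16], a sample of predicate $r$ is an independent coin flip that is a *hit* with probability $s_r$. Samples are the only source of information about unknown selectivities. Throughout, $\alpha>1$, $0<a\le1/8$, $3/4\le\delta<1$, and $\ell=\ln(1/(1-\delta))$.

An algorithm solves PAO on a class of queries if it returns an $\alpha$-optimal plan with probability at least $\delta$, for every query in the class and all unknown selectivities in $[a,1]$. Algorithms may be randomized and adaptive. The *sample complexity* of the class is the infimum, over these algorithms, of the worst-case expected number of samples. We denote it by $N(d,m)$ for the class of queries whose join graph is a tree of maximum degree at most $d$, where $d\ge2$.

In a rooted tree query, a table $u$ other than the root *owns* its filters and the predicates on the edge to its parent. Its *fan-out* is $c_u$ times the selectivities it owns. Its *weight* $w(u)$ is the logarithm of the fan-out, and we extend $w$ additively to sets. A connected set $S$ with top table $v$ satisfies
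$$\mathrm{sz}(S)=\mathrm{sz}(\{v\})\,e^{w(S\setminus\{v\})}. \tag{1}$$

## 4. Algorithm

Section 4.1 gives the main function. Sections 4.2 to 4.4 describe its three parts.

### 4.1 Main Algorithm

Let $\alpha>d$. We root the join graph at a leaf, so that every table has at most $d-1$ children, and we fix an order on the children of each table. We set
$$\varepsilon=\ln\frac{\alpha}{d},\qquad \tau=\frac{\varepsilon}{2},\qquad \Delta=\frac{\varepsilon}{30},$$
$$h=\Big\lceil\frac{3}{1-e^{-\tau}}\Big\rceil,\qquad K=\frac{(d-1)e^{2\Delta}}{1-e^{-\tau}},\qquad k=\Big\lceil C\ell\Big(\frac{m}{\varepsilon^2}+\frac{\sqrt m}{\varepsilon}\Big)\Big\rceil .$$
Here $C$ is an absolute constant, fixed in Lemma 3.

```
Algorithm 1: TreePAO
1  sample each unknown predicate until it has k hits
2  split the outcome into independent batches of estimates
3  using batch 0, choose the cap of least estimated score
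4  replace each piece S of the cap by the plan Scan(S)
5  return the resulting plan
```

The *cap* is the top part of the plan, and its *pieces* are the subqueries left below it. The algorithm does not need to know $a$.

### 4.2 Sampling Scheme

For each sample of predicate $r$, we draw an independent exponential variable of mean one. Let $R_r$ be their sum at the $k$-th hit. Then $R_r$ is gamma distributed with shape $k$ and rate $s_r$, and the expected number of samples is $k/s_r$ [5].

For $0\le j\le1+\log_2m$, let $q_j=(j+1)(j+2)$ and $k_j=k/q_j$. These shapes sum to less than $k$. We multiply $R_r$ by an independent Dirichlet vector whose parameters are the $k_j$ and the remainder $k-\sum_jk_j$. The resulting parts $R_{r,j}$ are independent and gamma distributed, with shape $k_j$ and rate $s_r$ [13, Theorem 2 and Table 3].

*Batch $j$* estimates $\ln s_r$ by $\psi(k_j)-\ln R_{r,j}$, where $\psi$ is the digamma function. We denote the error of this estimate by $Z_{r,j}$. All errors are independent and have mean zero. A batch estimates weights and sizes by substituting its values into their definitions.

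### 4.3 Scanning a Piece

Algorithm 2 builds a plan for a connected set $S$. For each table $v$ it builds a subplan $\mathrm{core}(v)$ with top table $v$.

```
Algorithm 2: Scan(S)
1  for each v in S, children before parents:
2      L <- empty list
3      for each child u of v in S, in order:          // step u
4          append u to L
5          B_u <- all tables in core(x), for x in L   // the bag
6          if the estimate of w(B_u) exceeds τ + Δ:
7              push (v, L) on the stack               // defer the bag
8              L <- empty list
9      core(v) <- v joined with core(x), for x in L in order
10 p <- core(top table of S)
11 while the stack is not empty:
12     pop (v, L) and join p with core(x), for x in L in order
13 return p
```

Each core is used exactly once. To see that line 12 creates no cross product, let $x$ be the highest table whose core contains $v$. Either $x$ is the top table of $S$, or $x$ belongs to a list that was pushed after $(v,L)$ and hence popped before it. In both cases $p$ already contains $v$.

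It remains to say which batch line 6 uses. Let $D_u$ consist of $u$, its earlier siblings in $S$, and all their descendants in $S$. Let $m_u$ be the number of unknown predicates owned by tables in $D_u$. If $m_u=0$, then $w(B_u)$ is known, because $B_u\subseteq D_u$. Otherwise step $u$ has the *level* $j\ge1$ defined by
$$2^{-j}m<m_u\le2^{1-j}m,$$
and it uses batch $j$. This grouping by size resembles a heavy path decomposition [15].

**Lemma 1.** *If every estimate in line 6 has error at most $\Delta$, then the joins of $\mathrm{Scan}(S)$ have total size at most*
$$(d-1)e^{\tau+2\Delta}\sum_{v\in S}c_v+K\,\mathrm{sz}(S).$$

*Proof.* A deferred bag has weight above $\tau$, and every other bag has weight at most $\tau+2\Delta$.

A join in line 9 has the form $\{v\}\cup B_u$ for a bag that was not deferred. By (1), its size is at most $c_ve^{\tau+2\Delta}$. There are at most $d-1$ such joins for each $v$.

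Let $o_g$ be the size of $p$ after $g$ iterations of line 12. Each iteration adds one deferred bag, so $o_{g-1}\le e^{-\tau}o_g$. The last value is $\mathrm{sz}(S)$, and therefore $\sum_g o_g\le\mathrm{sz}(S)/(1-e^{-\tau})$. Iteration $g$ performs at most $d-1$ joins, the last of which has size $o_g$. After any earlier one, the tables added in this iteration form a bag that was not deferred. That join thus has size at most $o_{g-1}e^{\tau+2\Delta}\le e^{2\Delta}o_g$. Summing over $g$ gives the second term. ∎

### 4.4 Choosing the Cap

Since $\mathrm{OPT}\ge\mathrm{IN}+\mathrm{sz}(V)$, scanning the whole query with $\tau=\ln2$ would already give the factor $(2d-1)e^{2\Delta}$. Approaching $d$ requires a small $\tau$, which makes $K$ large. We therefore scan only pieces whose results are small.

A *cap* is a binary tree of connected sets with root $V$ and depth at most $h-1$, in which each inner node is the disjoint union of its two children. Its leaves are its *pieces*. Its *score* is
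$$\sum_{\text{inner nodes }S}\mathrm{sz}(S)\;+\;K\sum_{\text{pieces }S,\ |S|\ge2}\mathrm{sz}(S).$$

**Lemma 2.** *Some cap has score at most $(1+K/h)(\mathrm{OPT}-\mathrm{IN})$.*

*Proof.* The joins of an optimal plan have total size $J=\mathrm{OPT}-\mathrm{IN}$. For some $i\in\{0,\dots,h-1\}$, its joins at depth $i$ have total size at most $J/h$. Delete all nodes of depth greater than $i$. The inner nodes of the resulting cap are joins of the plan, and its pieces with at least two tables are the joins at depth $i$. ∎

Splitting a subtree into two connected sets cuts exactly one edge. Hence at most $h-1$ edges leave any node of a cap. Dynamic programming over such sets finds the cap of least estimated score from $n^{O(h)}$ size estimates. For fixed $\alpha/d$, planning thus takes polynomially many arithmetic operations.

## 5. Formal Analysis

### 5.1 Upper Bounds

We first bound the errors along fixed sequences of predicates. We then show that the algorithm depends on no other errors.

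**Lemma 3.** *Fix a batch $j$ and at most $2^j$ sequences, each consisting of at most $2^{1-j}m$ distinct unknown predicates. If $C$ is large enough, then with probability at least $1-(1-\delta)2^{-j-1}$, every interval $I$ of every sequence satisfies $|\sum_{r\in I}Z_{r,j}|\le\Delta$.*

*Proof.* Let $\lambda_0=k_j/2$ and $\nu=6q_j^2/k$. The function $\psi'$ is decreasing and satisfies $\psi'(x)\le1/x+1/x^2$. For $|\lambda|\le\lambda_0$, Taylor's theorem therefore gives
$$\ln\mathbb E\,e^{\lambda Z_{r,j}}=\lambda\psi(k_j)+\ln\Gamma(k_j-\lambda)-\ln\Gamma(k_j)\le\frac{\lambda^2}{2}\psi'(k_j/2)\le\frac{\lambda^2\nu}{2}.$$

Put $t=2^{1-j}m$, $x=\ell+(j+1)\ln4$, and $z=\sqrt{2t\nu x}+2x/\lambda_0$. For $\lambda=\min\{\lambda_0,\sqrt{2x/(t\nu)}\}$ we have $\lambda^2t\nu/2\le x$ and $\lambda z\ge2x$. By Doob's maximal inequality, some prefix sum of a given sequence exceeds $z$ in absolute value with probability at most $2e^{-x}$. Over all sequences, this probability is at most $2^{j+1}e^{-x}=(1-\delta)2^{-j-1}$.

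Otherwise every interval sum is at most $2z$ in absolute value. We have $x\le(j+2)\ell$ because $\ell\ge\ln4$, and we have $2^j\le2m$. Hence
$$2z\le12\,q_j(j+2)2^{-j/2}\,\sqrt m\,\Big(\sqrt{\ell/k}+\ell/k\Big).$$
The factor $q_j(j+2)2^{-j/2}$ is bounded by an absolute constant. By the choice of $k$, we have $\sqrt m(\sqrt{\ell/k}+\ell/k)\le\varepsilon(C^{-1/2}+C^{-1})$. So $2z\le\Delta$ for large $C$. ∎

**Lemma 4.** *With probability at least $\delta$, batch 0 estimates $\ln\mathrm{sz}(S)$ within $h\Delta$ for every node $S$ of every cap, and every estimate in line 6 of Algorithm 2 has error at most $\Delta$.*

*Proof.* We start with batch 0. Visit the tables in preorder, and list for each table first the unknown predicates on its parent edge and then its unknown filters. The predicates inside a full subtree form an interval of this list. So do the predicates owned by the tables of a full proper subtree. A cap node is a full subtree from which at most $h-1$ full subtrees have been removed. Its error is therefore a signed sum of at most $h$ interval sums, and Lemma 3 applies with $j=0$.

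Now consider the steps of all scans. The *inputs* of step $u$ are the step of its preceding sibling and the step of its last child, where these exist within the piece. Each step is an input of at most one other step, so the steps form a forest. The set $D_u$ is the disjoint union of $\{u\}$ and the sets $D_x$ of its inputs $x$. The bag $B_u$ is the disjoint union of $\{u\}$ and those bags of its inputs that were not deferred.

Fix $j\ge1$ and condition on all batches other than $j$. This fixes the pieces and the levels. It also fixes the bag and the decision of every step with $m_u\le2^{-j}m$, since neither that step nor any step below it uses batch $j$.

A step of level $j$ has at most one input of level $j$, as two such inputs would give $m_u>2^{1-j}m$. The steps of level $j$ thus form disjoint paths. No path lies below another, because all steps between them would also have level $j$. The top steps of the paths therefore have disjoint sets $D_u$, and there are fewer than $2^j$ paths.

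Let $u_1,u_2,\dots$ be one path, from the bottom up. Let $F_i$ consist of $u_i$ and the non-deferred bags of those inputs of $u_i$ that are not on the path. The sets $F_i$ are disjoint and are fixed by the conditioning. Together they own at most $2^{1-j}m$ unknown predicates. Whatever decisions are made on the path, we have
$$B_{u_i}=F_{g+1}\cup\dots\cup F_i,$$
where $g$ is the last index before $i$ whose bag was deferred, or $g=0$ if there is none. List the unknown predicates in the order of the sets $F_i$. Then the error for every bag on the path is an interval sum of this fixed sequence, and Lemma 3 applies.

The failure probabilities sum to at most $\sum_{j\ge0}(1-\delta)2^{-j-1}=1-\delta$. ∎

**Theorem 1.** *For every tree query of maximum degree at most $d$ and every $\alpha>d$, Algorithm 1 returns an $\alpha$-optimal plan with probability at least $\delta$. Its expected number of samples is $k\sum_r1/s_r$, summed over the unknown predicates. In particular, if $\ln(\alpha/d)\le\sqrt m$, then*
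$$N(d,m)=O\!\left(\frac{m^2\ell}{a\ln^2(\alpha/d)}\right)$$
*with an absolute constant.*

*Proof.* Assume the event of Lemma 4. Every score is then estimated within factor $e^{h\Delta}$. By Lemmas 1 and 2, the returned plan costs at most
$$\big(1+(d-1)e^{\tau+2\Delta}\big)\,\mathrm{IN}+e^{2h\Delta}(1+K/h)\,(\mathrm{OPT}-\mathrm{IN}).$$
The first coefficient is at most $de^{\varepsilon}=\alpha$.

For the second coefficient, $1/(1-e^{-\tau})\le1+1/\tau$ gives $h\le4+6/\varepsilon$. Thus $e^{2h\Delta}\le e^{2/5}e^{4\varepsilon/15}\le\frac32e^{4\varepsilon/15}$. The choice of $h$ also gives $1+K/h\le e^{\varepsilon/15}(d+2)/3$. The product is at most $e^{\varepsilon/3}(d+2)/2\le\alpha$, as $d\ge2$.

The cost is therefore at most $\alpha\cdot\mathrm{OPT}$. The number of samples follows from Section 4.2 and the choice of $k$. ∎

Read in the other direction, for fixed $\delta$, a budget of $k$ hits per predicate yields the factor $d\,e^{O(\sqrt{m/k})}$. This includes $k=1$, which is the initial sample in the experiments of [16].

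Below the threshold we use the following simple bound. It sharpens the estimate of [16] by working with relative errors.

**Lemma 5.** *For fixed $\alpha$ and $\delta$, $O(m^3/a)$ samples suffice for every join graph, for bushy as well as for left-deep plans.*

*Proof.* Sample each predicate until it has $k'$ hits, and estimate $\ln s_r$ by $\psi(k')-\ln R_r$. The errors have mean zero and variance $\psi'(k')\le2/k'$. Take $k'=\lceil8m^2/((1-\delta)^2\ln^2\alpha)\rceil$. By Markov's inequality, the absolute errors sum to at most $\frac12\ln\alpha$ with probability at least $\delta$. All costs are then estimated within factor $\sqrt\alpha$, so the plan of least estimated cost is $\alpha$-optimal. ∎

### 5.2 Lower Bounds

Our hard queries have at most one unknown predicate per edge. Let $b=2a$. Each unknown predicate contributes the factor $s_r/b$ to its fan-out, and we only use selectivities $s_r\in[be^{-\gamma},be^{\gamma}]$ for some $\gamma\le1/2$. These lie in $[a,1/2]$.

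We describe a tree query by its root, its cardinalities and its fan-outs. Any positive fan-outs can be realized by putting one known predicate on each edge. For this, we multiply all cardinalities by a large common factor, so that they are integers and the required selectivities are at most one. By (1), this scales all costs equally.

We use the change-of-measure inequality of Kaufmann et al. [8, Lemma 1]. Let $\mathrm{kl}$ denote the relative entropy between Bernoulli distributions, and let $T_r$ be the number of samples of predicate $r$. For an algorithm that stops almost surely, two selectivity vectors $s,s'$, and an event $E$ determined by the run,
$$\sum_r\mathbb E_s[T_r]\,\mathrm{kl}(s_r,s'_r)\ge\mathrm{kl}\big(\Pr\nolimits_s(E),\Pr\nolimits_{s'}(E)\big).$$
In our range, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))\le30a\gamma^2$. An algorithm with at most $N$ expected samples therefore satisfies
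$$30a\gamma^2N\ge\mathrm{kl}\big(\Pr\nolimits_s(E),\Pr\nolimits_{s'}(E)\big). \tag{2}$$

A *comb* is a path of $m$ tables of fan-out one that hangs from the root, with one further table, a *tooth*, attached to each of them. The edge to tooth $i$ carries an unknown predicate of selectivity $be^{\gamma\theta_i}$, where $\theta_i\in\{-1,+1\}$. Tooth $i$ thus has fan-out $e^{\gamma\theta_i}$. We write $\theta(S)$ for the sum of the signs of the teeth in $S$. We call $\theta$ *favorable* if at least half of its signs are negative.

**Lemma 6.** *Consider a query whose unknown predicates are those of a comb, and let $\beta\ge4\sqrt m$. Suppose that each plan $p$ can be assigned a vector $y(p)\in[0,1]^m$ such that, for every favorable $\theta$, every $\alpha$-optimal plan satisfies $\sum_i\theta_iy_i(p)\le-\beta$. Then solving PAO on this query takes at least $\beta^2/(240a\gamma^2m)$ expected samples in the worst case.*

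*Proof.* Let $E_\theta$ be the event that the returned plan satisfies $\sum_i\theta_iy_i(p)\le-\beta$, and draw $\theta$ uniformly. Let $P$ be the average probability of $E_\theta$ under the selectivities given by $\theta$. Then $P\ge\delta/2\ge3/8$.

Let $Q$ be the average probability of $E_\theta$ when all unknown selectivities equal $b$. The plan is then independent of $\theta$, so Hoeffding's inequality gives $Q\le e^{-\beta^2/(2m)}$.

We average (2) over $\theta$ and use the joint convexity of $\mathrm{kl}$:
$$30a\gamma^2N\ge\mathrm{kl}(P,Q)\ge P\ln\frac1Q-\ln2\ge\frac{3\beta^2}{16m}-\ln2\ge\frac{\beta^2}{8m}.\qquad∎$$

The next query contains many large tables of degree $d$. A plan that knows the negative teeth pays for each large table once, when reading it. A plan that does not know them pays $d$ times.

**Theorem 2.** *Let $d\ge3$ and $1<\alpha<d$. Put $\xi=\min\{1,\frac13\ln(d/\alpha)\}$ and $G=2\ln(d/\xi)$. If $m\ge16G^2/\xi^2$, then*
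$$N(d,m)\ge\frac{\xi^2m^3}{240\,a\,G^4}.$$

*Proof.* Take a path of $M=\lceil3m/\xi\rceil$ *hubs* of cardinality one, rooted at one end. Attach $d-2$ leaves to each hub, and attach a comb with $\gamma=G/m$ to the root. All tables other than hubs have cardinality $1/n$. All fan-outs other than those of the teeth equal one. The maximum degree is $d$, and $M\le\mathrm{IN}\le M+1$.

Let $\theta$ be favorable. Consider the plan that starts from the root and adds tables one at a time in three stages:

1. the path of the comb and the negative teeth,
2. the other hubs and all leaves of hubs,
3. the positive teeth.

The first and third stage together have $2m$ joins, each of size at most one. The second stage has fewer than $Md$ joins, each of size at most $e^{-G/2}=\xi/d$. Hence
$$\mathrm{OPT}\le M+1+2m+M\xi\le M(1+2\xi).$$

Now let $p$ be any plan. It has exactly one join for each edge of the join graph. Exactly $(M-1)+M(d-2)+1=M(d-1)$ edges touch a hub. The join $S$ for such an edge has a hub as its top table, so its size is $e^{\gamma\theta(S)}$ by (1). Let $y_i(p)$ be the fraction of these joins that contain tooth $i$. By Jensen's inequality, $p$ costs at least
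$$M+M(d-1)\exp\Big(\gamma\sum_i\theta_iy_i(p)\Big).$$
If the exponent exceeds $-\xi$, this cost exceeds $Mde^{-\xi}\ge\alpha Me^{2\xi}\ge\alpha\cdot\mathrm{OPT}$.

Lemma 6 therefore applies with $\beta=\xi m/G$. The assumption on $m$ ensures $\beta\ge4\sqrt m$ and $\gamma\le1/2$. ∎

**Theorem 3.** *Let $d\ge2$ and $G=\ln(5\alpha)$. If $m\ge6G$, then $N(d,m)\ge m^2\ell/(810\,a\,G^2)$.*

*Proof.* Take a chain that consists of a root of cardinality one and two legs of $t=\lfloor m/2\rfloor\ge m/3$ tables each. Every edge carries an unknown predicate. Let $\gamma=G/t$. In the first scenario, these predicates contribute factors $e^{\gamma}$ on the left leg and $e^{-\gamma}$ on the right leg. In the second scenario the legs are swapped. On each leg, the first fan-out has an additional known factor $e^G$, and the last has an additional known factor $e^{-G}$.

Make the cardinalities of the leg tables so small that, in both scenarios, reading them and joining each leg on its own costs at most one in total. Joining the root with the shrinking leg and then with the growing leg shows that $\mathrm{OPT}\le4$.

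In any plan, the first join that involves the root adds an initial part of one leg. If this is the growing leg, the join has size at least $e^G=5\alpha$, and the plan is not $\alpha$-optimal. The event that this join uses the left leg thus has probability at least $\delta$ in one scenario and at most $1-\delta$ in the other. By (2),
$$30a\gamma^2N\ge(2\delta-1)\ln\frac{\delta}{1-\delta}\ge\frac{\ell}{3}.$$
The claim follows from $\gamma\le3G/m$. ∎

### 5.3 The Threshold

**Theorem 4.** *Fix $d\ge3$, $\alpha$ and $\delta$. As $m$ grows,*
$$N(d,m)=\begin{cases}\Theta(m^3/a)&\text{if }1<\alpha<d,\\[2pt]\Theta(m^2/a)&\text{if }\alpha>d.\end{cases}$$
*The constants do not depend on $a$. The lower bounds hold already for queries with $O(m)$ tables.*

*Proof.* The first case follows from Lemma 5 and Theorem 2. The second follows from Theorems 1 and 3. ∎

Further above the threshold, the bounds match in all parameters. If $d^2\le\alpha\le e^{\sqrt m}$ and $m\ge6\ln(5\alpha)$, then Theorems 1 and 3 give $N(d,m)=\Theta(m^2\ell/(a\ln^2\alpha))$ with absolute constants.

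## 6. Comparison with Other Settings

Algorithm 1 requires a tree, produces bushy plans, and does not minimize the estimated cost. We show that each of these features matters.

### 6.1 Comparing Join Graphs and Plan Spaces

**Theorem 5.** *Let $G=4\ln(4\alpha)$ and $m\ge\max\{256,2G\}$. The sample complexity is at least $m^3/(3840\,a\,G^2)$ in each of the following settings:*

1. *bushy plans, on join graphs of maximum degree three whose only cycle is a triangle;*
2. *left-deep plans, measured against the best left-deep plan, on trees of maximum degree three.*

*Proof.* All tables have the same large cardinality $U$. Attach a comb with $\gamma=G/m$ to a root $o$, and let $H=ne^{G/2}$.

In the first setting, add a triangle on $o,u,v$. The edges $ou$ and $ov$ have known selectivity $H/U$, and $uv$ has known selectivity $H^{-2}$. Take $U\ge H^3$. Every plan has a join $S$ that contains exactly two of $o,u,v$. If $S$ contains $o$, its size is $UHe^{\gamma\theta(S)}$. Otherwise $S=\{u,v\}$, which has size $U^2/H^2\ge UH$ and $\theta(S)=0$.

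In the second setting, add instead two paths $o,u,u'$ and $o,v,v'$. Tables $u,v$ have fan-out $H$, and $u',v'$ have fan-out $1/H$. By symmetry, we may assume that a given left-deep plan does not start at $u$ or $u'$. The join $S$ that adds $u$ then contains $o$ but not $u'$.

In both settings, every plan thus has a join $S$, chosen independently of $\theta$, of size at least $UHe^{\gamma\theta(S)}$.

Let $\theta$ be favorable. Start from $o$ and add the path of the comb and the negative teeth. Then add $u,v$ in the first setting and $u,u',v,v'$ in the second. Add the positive teeth last. All joins of this left-deep plan have size at most $U$, except for at most two of size at most $UHe^{-G/2}=nU$. So $\mathrm{OPT}\le4nU$.

An $\alpha$-optimal plan must therefore satisfy $\gamma\theta(S)\le\ln(4\alpha)-G/2=-G/4$. Apply Lemma 6 with $\beta=m/4$, where $y(p)$ indicates the teeth in $S$. ∎

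Together with Lemma 5, this gives $\Theta(m^3/a)$ in both settings for all fixed $\alpha$ and $\delta$.

### 6.2 Comparing Plan Selection Rules

We finally consider the rule of [16], which returns the best plan for the estimates. Take a root $o$ with $m$ leaves. Each leaf has one unknown predicate, of true selectivity $b$, and true fan-out one. Add a path $o,u,u'$ with known fan-outs $H>1$ and $1/H$. All $n=m+3$ tables have cardinality $U$.

**Theorem 6.** *Suppose that estimates $\hat s_r$ for this query satisfy $\Pi:=\prod_r\min\{1,\hat s_r/b\}<H^{-2}$. Then every plan of least estimated cost has true cost at least $\frac{H}{2n}\mathrm{OPT}$.*

*Proof.* A plan that contains the join $\{u,u'\}$ attaches this pair and the $m$ leaves to $o$ in some order. The pair multiplies the size by one. An exchange of neighbors shows that increasing order of the estimated factors has least estimated cost among such plans.

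In that order, the estimated size just before the pair is attached is $U\Pi$. Adding $u$ and $u'$ one at a time replaces the join $\{u,u'\}$, of size $U/H$, by a join of estimated size $UH\Pi<U/H$. So no plan of least estimated cost contains $\{u,u'\}$.

Such a plan therefore has a join that contains $o$ and $u$ but not $u'$, whose true size is $UH$. Any plan that does contain $\{u,u'\}$ has true cost at most $2nU$. ∎

Suppose that each estimate is the mean of $\lceil k/b\rceil$ samples, where $k$ exceeds a suitable constant. By the Berry–Esseen theorem, each estimate is at most $b(1-1/(2\sqrt k))$ with probability at least $1/4$. With probability $1-e^{-\Omega(m)}$, more than $m/8$ estimates are that low. Theorem 6 then applies with $H=e^{m/(32\sqrt k)}$.

On this query, optimizing for the sample means thus loses a factor $e^{\Omega(m/\sqrt k)}/(2n)$. With no more samples in expectation and fixed $\delta$, Algorithm 1 loses at most $(m+1)\,e^{O(\sqrt{m/k})}$. At $k=m$, the first factor is exponential in $\sqrt m$ and the second is linear in $m$.

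## 7. Conclusion

For tree queries of maximum degree $d\ge3$ in the model of Section 3, the sample complexity of PAO drops from cubic to quadratic when $\alpha$ passes $d$. The case $\alpha=d$ remains open. The results are asymptotic and worst-case, and we have neither optimized the constants nor run experiments.

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1), 1994.

[2] A. Birler, A. Kemper, and T. Neumann. Robust join processing with diamond hardened joins. *PVLDB*, 17(11), 2024.

[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[4] R. Greiner and P. Orponen. Probably approximately optimal satisficing strategies. *Artificial Intelligence*, 82, 1996.

[5] M. Huber. An unbiased estimate for the probability of heads on a coin where the relative error has a distribution independent of the coin. arXiv:1309.5413.

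[6] T. Ibaraki and T. Kameda. On the optimal nesting order for computing N-relational joins. *ACM TODS*, 9(3), 1984.

[7] Y. Ioannidis and S. Christodoulakis. On the propagation of errors in the size of join results. In *SIGMOD*, 1991.

[8] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[9] R. Krishnamurthy, H. Boral, and C. Zaniolo. Optimization of nonrecursive queries. In *VLDB*, 1986.

[10] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[11] M. Mandarapu and S. Kunkunuru. When does q-error predict plan regret? Three regimes of cardinality-estimation error. arXiv:2606.15600, 2026.

[12] G. Moerkotte, T. Neumann, and G. Steidl. Preventing bad plans by bounding the impact of cardinality estimation errors. *PVLDB*, 2(1), 2009.

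[13] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten. Data thinning for convolution-closed distributions. arXiv:2301.07276, 2023.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[15] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *JCSS*, 26(3), 1983.

[16] I. Trummer and C. Koch. Probably approximately optimal query optimization. arXiv:1511.01782, 2015.

[17] M. Yannakakis. Algorithms for acyclic database schemes. In *VLDB*, 1981.
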